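# Heavy Tails Beyond the Top Singular Value: Sharp Moment Bounds for Poisson-Sampled Gradients and Least-Squares SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral clipping rests on an empirical claim: outliers inflate a few leading singular values of a gradient matrix and leave the others alone. We prove a sharp form of this claim. Let $Y$ be the noise of a Poisson-sampled mini-batch of rank-one per-example gradients, or any iterate or gradient of Poisson-sampled SGD, with or without momentum, on multi-output least squares. For $\theta\in(0,2]$, deleting the top $r$ singular values of $Y$ leaves a matrix whose Frobenius norm in $L^{(r+1)\theta}$ is at most twice that of $Y$ in $L^\theta$. This holds for every dimension, data set, step size and time.

Consequently, if least-squares SGD converges in law to a matrix with tail index $\alpha\le2$, its $k$-th singular value has tail index at least $k\alpha$. This bound is attained, and it also holds for plain single-sample SGD. For fixed-size batches we prove a weaker dimension-free bound, of order $\sqrt k$ when $\alpha>1$.

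Finally, we consider smooth non-convex problems with $\alpha$-th moment noise, $\alpha\in(1,2]$, and per-example gradients of rank at most $\rho$. Clipping by a randomized SVD of width $2\rho+1$ attains the optimal rate $O(K^{-(2\alpha-2)/(3\alpha-2)})$, with no dimension factor.

## 1 Introduction

Yukhimchuk, Kolar, Takáč and Choudhury [1] observed that bad tokens inflate only the leading singular values of layer-wise gradients. They proposed to clip singular values instead of norms, and their implementation clips just the top ten. Their theory does not use this observation. It assumes a moment bound on the Frobenius norm, requires a full SVD, and loses a factor of the dimension.

Two questions remain. Why should heavy tails be confined to the top of the spectrum? And how many singular values have to be clipped?

We show that confinement follows from the way samples enter the computation. Write $s_1\ge s_2\ge\dots$ for singular values, $\|\cdot\|$ for the Frobenius norm, and

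$$\mathrm{res}_r(Y):=\Big(\sum_{i>r}s_i(Y)^2\Big)^{1/2}.$$

For a class of random matrices that includes whole trajectories of Poisson-sampled SGD on least squares, we prove

$$\big(\mathbb E\,\mathrm{res}_r(Y)^{(r+1)\theta}\big)^{\frac1{(r+1)\theta}}\le 2\,\big(\mathbb E\|Y\|^\theta\big)^{\frac1\theta},\qquad 0<\theta\le2.\tag{1}$$

Each deleted singular value gives $\theta$ further moments. In particular, if the mean is finite, deleting one singular value leaves finite variance.

### 1.1 Background and Related Works

Heavy tails in training have two known sources. The first is heavy-tailed data. It is usually modeled by a bounded $\alpha$-th moment, under which norm clipping has the optimal rate [3]. Jiang, Semenov and Stich [2] analyze spectral clipping when the noise is *assumed* to be a low-rank spike.

The second source is the dynamics. On least squares, SGD is a random affine recursion, and by Kesten's theorem [4] its stationary law can have power tails even when the data are bounded. This mechanism was developed for SGD in [5, 6, 7], with [7] building on the spectral theory of [8]. These works determine the tail index of the norm and the limiting direction of large values. They do not give the tail indices of the other singular values.

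The second source is the hard one. Within one mini-batch, a large value comes from one large sample, and a classical stopping argument [9] removes it. In Kesten's mechanism, a large value comes from a long run of ordinary samples, each of which may affect every singular value. Appendix A discusses further related work and the origin of our tools.

### 1.2 Main Contributions

- **A moment inequality for singular values.** We introduce the influence rank of a random matrix and prove (1) when it equals one (Theorem 3.1). For any bounded influence rank, the number of moments still grows polynomially in $r$ (Theorem 3.2).
- **Tail indices of SGD.** Suppose SGD on least squares converges in law, with tail index $\alpha$. Under Poisson sampling, or for plain single-sample SGD, the $k$-th singular value has tail index at least $k\min\{\alpha,2\}$ (Theorem 3.3). No isotropy, density or irreducibility assumption is needed. The value $k\alpha$ is attained for every $\alpha\le2$ (Proposition 3.4).
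- **A guarantee for truncated clipping.** For smooth non-convex objectives, $\alpha$-th moment noise and independent low-rank samples, the randomized clipping routine of [1] attains the optimal rate without a dimension factor (Theorem 4.4).

## 2 Low-Rank Influence of Samples

We first define the structural property that we use, and then verify it in two settings.

### 2.1 Influence Rank

Let $\omega_1,\dots,\omega_J$ be independent random variables, each taking finitely many values. Let $Y=Y(\omega)\in\mathbb R^{m\times n}$.

**Definition 2.1.** $Y$ has *influence rank at most $\rho$* if the following holds. For every $j$, every past $\omega_{<j}$, and every two values $o,o'$ of $\omega_j$, there is a subspace $W\subset\mathbb R^n$ with $\dim W\le\rho$ that contains the rows of

$$Y(\omega_{<j},o,\omega_{>j})-Y(\omega_{<j},o',\omega_{>j})$$

for every future $\omega_{>j}$.

The size of the change is unrestricted. Its row space may depend on the past, but not on the future. Adding a deterministic matrix to $Y$ does not change the influence rank.

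### 2.2 Mini-Batch Gradients as a Special Case

A mini-batch gradient has the form $G=\frac1b\sum_{i=1}^Nz_ig_i$, where $g_i$ is the gradient of example $i$. We consider two schemes.

- In **Poisson sampling**, the $z_i$ are independent Bernoulli variables with arbitrary parameters.
- In **i.i.d. sampling**, $z_i$ counts the occurrences of $i$ among $b$ independent draws from a fixed distribution. The case $b=1$ is single-sample SGD.

Take any network in which examples do not interact, and a linear layer that is applied once per example. Each $g_i$ is then the outer product of the layer input and the backpropagated error. Given the current weights, the noise $G-\mathbb EG$ therefore has influence rank at most one under Poisson sampling, and at most two under i.i.d. sampling. If the $g_i$ have rank at most $\rho$, these bounds become $\rho$ and $2\rho$.

### 2.3 SGD Trajectories as a Special Case

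Consider multi-output least squares with data $a_i\in\mathbb R^m$, $y_i\in\mathbb R^n$ and losses $\frac12\|X^\top a_i-y_i\|^2$. A *linear method* starts at a deterministic $X_0$, samples independently at each step, and iterates

$$G_t=\frac1b\sum_iz_{t,i}\,a_i(X_t^\top a_i-y_i)^\top,\qquad X_{t+1}=D_t+\sum_{s\le t}(A_{t,s}X_s+A'_{t,s}G_s).\tag{2}$$

Here $D_t,A_{t,s},A'_{t,s}$ are deterministic matrices. This covers momentum, weight decay, step-size schedules and fixed left preconditioners.

**Lemma 2.2.** *Let $Y$ be a deterministic matrix plus a finite sum of deterministic left multiples of the $X_t$ and $G_t$ in (2). Then $Y$ has influence rank at most one under Poisson sampling, and at most two under i.i.d. sampling.*

*Proof.* Order the sampling variables by time, and change one of them at step $t$. The rows of the change in $G_t$ lie in the span of the residuals $X_t^\top a_i-y_i$ of the one or two examples involved. Earlier steps determine these residuals. From then on, the difference between the two runs obeys (2) without the terms $y_i$ and $D_t$. That recursion only multiplies on the left and adds, so the rows stay in the same span. ∎

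## 3 Moment Guarantees

We write $\|\xi\|_{L^p}=(\mathbb E|\xi|^p)^{1/p}$ for $p>0$. All proofs for this section are in Appendix C.

**Theorem 3.1.** *Let $Y$ have influence rank at most one. Let $\theta\in(0,2]$ and $\sigma^\theta=\mathbb E\|Y\|^\theta$. For every $k\ge1$,*

$$\mathbb E\prod_{r=0}^{k-1}\mathrm{res}_r(Y)^\theta\le(2\sigma)^{k\theta}.\tag{3}$$

*In particular, $\|\mathrm{res}_r(Y)\|_{L^{(r+1)\theta}}\le2\sigma$ for every $r\ge0$.*

Up to a constant, the singular values spike together no more than independent copies of $\|Y\|$ would. Markov's inequality gives

$$\mathbb P\big(\mathrm{res}_r(Y)>2\sigma u\big)\le u^{-(r+1)\theta}.$$

This says how large $r$ should be. The residual has second moment at most $4\sigma^2$ once $r+1\ge2/\theta$, so $r=10$ covers every $\theta\ge2/11$. It is at most $2e\sigma$ with probability $1-\delta$ once $r+1\ge\log(1/\delta)/\theta$.

The proof compares $k$ Gaussian probes of a single copy of $Y$ with probes of $k$ independent copies. We show that the volume spanned by the first family has the smaller $\theta$-th moment.

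A different argument handles larger influence rank, with slower growth.

**Theorem 3.2.** *Let $Y$ have influence rank at most $\rho$, where $\rho\ge2$. Let $\theta\in(0,2]$ and $\sigma^\theta=\mathbb E\|Y\|^\theta$. Let $\gamma\in(0,\frac12]$ satisfy $\gamma(\rho-1)<\theta/2$. There is $c>0$, depending only on $\theta,\rho,\gamma$, such that for every $k\ge1$,*

$$\|\mathrm{res}_{k-1}(Y)\|_{L^{ck^\gamma}}\le5\sigma.$$

Neither bound depends on time, so both pass to the stationary regime. Consider

$$B_{t+1}=\beta B_t+G_t,\qquad X_{t+1}=(1-\zeta)X_t-\eta B_{t+1},\tag{4}$$

with $G_t$ as in (2) and a fixed sampling distribution. Define the tail indices

$$\alpha_k(Y):=\sup\{p\ge0:\mathbb E\,s_k(Y)^p<\infty\}.$$

**Theorem 3.3.** *Suppose that $(X_t,B_t)$ in (4) converges in law to the same limit $(X_\infty,B_\infty)$ from every deterministic start. Let $Y$ be $X_\infty$ or $B_\infty$, and let $\alpha=\alpha_1(Y)$.*

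1. *Under Poisson sampling, or for single-sample SGD with $\beta=\zeta=0$, the matrix $Y$ satisfies (3). Hence*
$$\alpha_k(Y)\ge k\min\{\alpha,2\}\qquad\text{for all }k.$$
2. *Under i.i.d. sampling with any batch size, $\alpha_k(Y)\ge ck^\gamma$ for every $\gamma\in(0,\frac12]$ with $\gamma<\alpha/2$. The constant $c>0$ depends only on $\alpha$ and $\gamma$.*

*The single-sample and i.i.d. statements also hold for fresh samples from any law with $\mathbb E(\|a\|^2+\|a\|\|y\|)^2<\infty$.*

The convergence assumption holds whenever the top Lyapunov exponent of the recursion is negative. The last sentence of the theorem covers the Gaussian model of [5, 7] with vector outputs. In case 1 with $\alpha>1$, only the top singular value of the weights can have infinite variance.

**Proposition 3.4 (sharpness).**

1. *For every $\alpha\in(0,2]$ and $d\ge1$, there is a Poisson-sampled instance of (4) on $d\times d$ matrices with $\alpha_k(X_\infty)=k\alpha$ for all $k\le d$.*
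2. *For every $\theta>2$, inequality (3) fails with any constant in place of 2, already for $k=m=n=2$.*

**Limitations.** The trajectory results concern linear methods on least squares. For nonlinear networks, our bounds apply to one mini-batch at a time. In convolutional and attention layers, $\rho$ can be as large as the number of positions, so Theorem 3.1 does not directly cover the GPT-2 experiment of [1]. For fixed-size batches with $b>1$, our constant $c$ is small, and we do not know whether $\alpha_k$ grows linearly.

## 4 Spectral Clipping with Truncated SVD

We now analyze the clipping routine that [1] implements. Let $\mathcal C_\tau$ replace each singular value $s$ by $\min\{s,\tau\}$. Draw a fresh standard Gaussian $\Omega\in\mathbb R^{n\times r}$, and let $P$ project onto the range of $(GG^\top)^\ell G\Omega$, where $\ell\ge0$ counts power iterations [10]. Algorithm 2 of [1] returns

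$$\mathcal T(G)=(I-P)G+\mathcal C_\tau(PG).$$

We study $X_{t+1}=X_t-\eta\,\mathcal T(G_t)$. The first two assumptions below are those of [1].

**Assumption 4.1.** $f(X')\le f(X)+\langle\nabla f(X),X'-X\rangle+\frac L2\|X'-X\|^2$ for all $X,X'$, and $\Delta:=f(X_0)-\inf f<\infty$.

**Assumption 4.2.** Given the past, $\mathbb EG_t=\nabla f(X_t)$ and $\mathbb E\|G_t-\nabla f(X_t)\|^\alpha\le\sigma^\alpha$, where $\alpha\in(1,2]$ and $\sigma>0$.

**Assumption 4.3.** Given the past, $G_t$ is a finite sum of independent matrices of rank at most $\rho$. Either they are identically distributed, or each is zero with probability at least $1/2$.

The last assumption covers i.i.d. sampling, and Poisson sampling with rates at most $1/2$.

**Theorem 4.4.** *Let Assumptions 4.1–4.3 hold, let $r\ge2\rho+1$, and put $\Lambda=\rho+24\alpha/(\alpha-1)$. If $\eta\le1/(16L)$ and $\tau\ge8\Lambda\sigma$, then $g_t=\|\nabla f(X_t)\|$ satisfies*

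$$\frac1K\sum_{t<K}\mathbb E\min\{g_t^2,\tau g_t\}\le\frac{8\Delta}{\eta K}+16\sigma^{2\alpha}\tau^{2-2\alpha}+8\Lambda L\eta\,\tau^{2-\alpha}\sigma^\alpha.$$

*For $\tau=8\Lambda\sigma K^{1/(3\alpha-2)}$ and $\eta=K^{-\alpha/(3\alpha-2)}/(16L)$, the right side is*

$$O\big((L\Delta+\sigma^2)K^{-(2\alpha-2)/(3\alpha-2)}\big),$$

*with a constant depending only on $\alpha$ and $\rho$. The same bounds hold if $P$ projects onto the exact top $r\ge\rho$ left singular vectors.*

The exponent matches the lower bound of [3, Theorem 6] for vector problems, which are the case $n=1$. Compared with [1, Theorem 3.4], the sample rank replaces the dimension and no full SVD is needed. For rank-one samples, a sketch with three columns suffices.

The output $\mathcal T(G)$ can be arbitrarily large. The proof, in Appendix D, works because the part left unclipped has finite variance.

## References

[1] A. Yukhimchuk, M. Kolar, M. Takáč, S. Choudhury. Gradient clipping beyond vector norms: A spectral approach for matrix-valued parameters. arXiv:2605.11838, 2026.

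[2] X. Jiang, A. Semenov, S. U. Stich. Enhancing LLM training via spectral clipping. arXiv:2603.14315, 2026.

[3] J. Zhang, S. P. Karimireddy, A. Veit, S. Kim, S. Reddi, S. Kumar, S. Sra. Why are adaptive methods good for attention models? NeurIPS, 2020.

[4] H. Kesten. Random difference equations and renewal theory for products of random matrices. Acta Math., 1973.

[5] M. Gürbüzbalaban, U. Şimşekli, L. Zhu. The heavy-tail phenomenon in SGD. ICML, 2021.

[6] L. Hodgkinson, M. Mahoney. Multiplicative noise and heavy tails in stochastic optimization. ICML, 2021.

[7] E. Damek, S. Mentemeier. Analysing heavy-tail properties of stochastic gradient descent by means of stochastic recurrence equations. arXiv:2403.13868, 2024.

[8] Y. Guivarc'h, É. Le Page. Spectral gap properties for linear random walks and Pareto's asymptotics for affine stochastic recursions. Ann. Inst. H. Poincaré Probab. Statist., 2016.

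[9] J. Hoffmann-Jørgensen. Sums of independent Banach space valued random variables. Studia Math., 1974.

[10] N. Halko, P.-G. Martinsson, J. A. Tropp. Finding structure with randomness. SIAM Review, 2011.

[11] B. Rider, B. Valkó. Matrix Dufresne identities. IMRN, 2016.

[12] S. Ganguly, M. Hegde, L. Zhang. Van den Berg–Kesten-type correlation inequalities for disjoint polymers in the KPZ universality class. arXiv:2512.17823, 2025.

[13] T. M. Liggett. *Interacting Particle Systems*, Chapter VIII. Springer, 1985.

[14] I. J. Schoenberg. Metric spaces and positive definite functions. Trans. AMS, 1938.

[15] P. Breiding, P. Bürgisser, A. Lerario, L. Mathis. The zonoid algebra, generalized mixed volumes, and random determinants. arXiv:2109.14996, 2021.

[16] N. Anari, K. Liu, S. Oveis Gharan, C. Vinzant. Log-concave polynomials II. STOC, 2019.

[17] N. Harvey, N. Olver. Pipage rounding, pessimistic estimators and matrix concentration. SODA, 2014.

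[18] D. R. Lewis. Finite dimensional subspaces of $L_p$. Studia Math., 1978.

[19] D. L. Burkholder. Boundary value problems and sharp inequalities for martingale transforms. Ann. Probab., 1984.

[20] K. Ball, E. Carlen, E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. Invent. Math., 1994.

[21] M. Nielsen, J. Kempe. Separable states are more disordered globally than locally. Phys. Rev. Lett., 2001.

# Supplementary Material

## A Further Related Works

**Joint behavior of singular values.** The whole spectrum of a matrix perpetuity is known in exactly solvable models, such as the matrix Dufresne identity [11]. Inequality (3) is a moment analogue of the van den Berg–Kesten inequality. Ganguly, Hegde and Zhang [12] prove distributional inequalities of that type for integrable polymers, and show that their inequality can fail for other weight distributions.

**Origin of the tools.** Comparing coupled particles with independent ones through a definite kernel is Liggett's idea for the exclusion process [13]. Our kernel inequality is Schoenberg's [14]. For $\theta=1$, Lemma C.1 is the zonoid case of Bonnesen's refinement of the Brunn–Minkowski inequality. Related concavity results for random determinants appear in [15, 16].

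Lemma B.3 uses the pairwise merging of pipage rounding [17]. The proof of Theorem 3.2 combines Lewis's position [18] with Burkholder's method of concave potentials [19]. Appendix D uses the stopping argument of [9], the sketching bound of [10], and the two-case descent analysis of [1, 3].

## B Technical Lemmas

We write $\|\cdot\|_{S_q}$ for the Schatten norm.

**Lemma B.1 (known results).**

1. [20] *For $q\in(1,2]$, $\frac12\big(\|A+B\|_{S_q}^2+\|A-B\|_{S_q}^2\big)\ge\|A\|_{S_q}^2+(q-1)\|B\|_{S_q}^2$.*
2. [21] *If $T$ is a convex combination of tensor products of two positive semidefinite matrices of trace one, then its eigenvalues are majorized by those of either partial trace.*
3. [10] *If $\Omega_1\in\mathbb R^{\rho\times r}$ is standard Gaussian and $r\ge\rho+2$, then $\mathbb E\|\Omega_1^\dagger\|^2=\rho/(r-\rho-1)$.*

**Lemma B.2.** *Let $A\in\mathbb R^{m\times n}$, let $\Xi\in\mathbb R^{m\times k}$ be standard Gaussian, and let $q\in(0,2]$. Then*

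$$\mathbb E\det(\Xi^\top AA^\top\Xi)^{q/2}\ge2^{-kq}\prod_{r<k}\mathrm{res}_r(A)^q.$$

*Proof.* We may assume that $\operatorname{rank}A\ge k$. For $|I|=k$ put $w_I=\prod_{i\in I}s_i(A)^2$, and let $w=\sum_Iw_I$. By rotation invariance and Cauchy–Binet, the determinant has the law of $\sum_Iw_I\det(\Xi_I)^2$, where $\Xi_I$ consists of the rows in $I$. Concavity of $x^{q/2}$ bounds the expectation below by $w^{q/2}\,\mathbb E|\det\Gamma|^q$, with $\Gamma$ a $k\times k$ standard Gaussian matrix.

The variable $(\det\Gamma)^2$ is a product of independent $\chi_1^2,\dots,\chi_k^2$ variables. By concavity, $\mathbb E\log(\chi_j^2/j)\ge\mathbb E\log\chi_1^2>-\log4$. Jensen's inequality then gives $\mathbb E|\det\Gamma|^q\ge(k!/4^k)^{q/2}$.

Finally, $k!\,w$ is a sum over ordered tuples of distinct indices. Once $r$ indices are chosen, the sum over the next one is at least $\mathrm{res}_r(A)^2$. Hence $k!\,w\ge\prod_{r<k}\mathrm{res}_r(A)^2$. ∎

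Let $\mathcal M$ be the set of finite nonnegative measures on $\mathbb R^k$ with finite $\theta$-th moment. Call $\mu,\mu'\in\mathcal M$ *$\rho$-close* if they have the same image in $\mathbb R^k/W$ for some subspace $W$ with $\dim W\le\rho$. Call $\Phi:\mathcal M\to\mathbb R$ *$\rho$-concave* if

$$s\mapsto\Phi\big(\mu_0+(1-s)\mu+s\mu'\big)$$

is concave on $[0,1]$ whenever $\mu_0\in\mathcal M$ and $\mu,\mu'$ are $\rho$-close.

For a fixed $\Omega\in\mathbb R^{n\times k}$, let $\mu_Y$ be the law of $\Omega^\top Y^\top\xi$ given $Y$, where $\xi\in\mathbb R^m$ is an independent standard Gaussian vector.

**Lemma B.3.** *If $Y$ has influence rank at most $\rho$ and $\Phi$ is $\rho$-concave, then $\mathbb E\,\Phi(\mu_Y)\le\Phi(\mathbb E\mu_Y)$.*

*Proof.* Fix $j$ and $\omega_{<j}$, and put $\mu_o=\mathbb E[\mu_Y\mid\omega_{<j},\omega_j=o]$. Couple $\mu_o$ and $\mu_{o'}$ by using the same future and the same $\xi$. The two vectors then differ by an element of $\Omega^\top W$. So the $\mu_o$ are pairwise $\rho$-close.

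We claim that $\sum_op_o\Phi(\mu_o)\le\Phi(\sum_op_o\mu_o)$ for every probability vector $p$. Use induction on the size of its support. If $p_o,p_{o'}>0$, then $p$ is a convex combination of the two vectors obtained by moving their combined mass to $o$ or to $o'$. The right side is concave along this segment and the left side is linear. The claim holds at both ends by induction, and hence at $p$.

Thus $\Phi(\mathbb E[\mu_Y\mid\omega_{\le j}])$ is a supermartingale in $j$. Compare $j=J$ with $j=0$. ∎

## C Moment Analysis

### C.1 Proof of Theorem 3.1

**Lemma C.1.** *For $\theta\in(0,2]$, the functional*

$$V(\mu)=\int|\det(v_1,\dots,v_k)|^\theta\,d\mu(v_1)\cdots d\mu(v_k)$$

*is 1-concave.*

*Proof.* For $k=1$ it is linear, so let $k\ge2$. Let $\mu,\mu'$ agree modulo a vector $w$, and put $\nu=\mu'-\mu$. Along the segment, $V$ is a polynomial in $s$. Its second derivative is $k(k-1)$ times the integral of

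$$Q=\iint|D(v,v')|^\theta\,d\nu(v)\,d\nu(v'),\qquad D(v,v')=\det(v,v',v_3,\dots,v_k),$$

over $v_3,\dots,v_k$, against a nonnegative measure. It suffices to show that $Q\le0$ for each fixed $v_3,\dots,v_k$.

Every integrable function of $v$ modulo $w$ has zero integral against $\nu$. Let $\varphi(v)=D(v,w)$. Since $\varphi(w)=0$, we have

$$\int|\varphi|^\theta\,d\nu=0.\tag{5}$$

If $\varphi\equiv0$, then $D(v,v')$ depends only on $v'$ modulo $w$, and $Q=0$. Otherwise $D$ is an alternating form of rank two, so there is a linear form $\psi$ with

$$D(v,v')=\varphi(v)\psi(v')-\psi(v)\varphi(v').$$

Where $\varphi(v)=0$, the integrand is $|\psi(v)|^\theta|\varphi(v')|^\theta$. By (5), this region contributes nothing. The same holds for the region where $\varphi(v')=0$, and the integrand vanishes on their intersection.

On the remaining region, put $u=\psi(v)/\varphi(v)$, and let $\tilde\nu$ be the image of $|\varphi|^\theta\nu$ under this map. It is a finite signed measure on $\mathbb R$ with finite $\theta$-th moment. Its total mass is zero by (5), and

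$$Q=\iint|u-u'|^\theta\,d\tilde\nu(u)\,d\tilde\nu(u').$$

For $\theta=2$, this equals $-2(\int u\,d\tilde\nu)^2$. For $\theta<2$, use $|u|^\theta=C_\theta\int_0^\infty(1-\cos ux)\,x^{-1-\theta}dx$, with $C_\theta>0$, to get

$$Q=-C_\theta\int_0^\infty\Big|\int e^{iux}\,d\tilde\nu(u)\Big|^2x^{-1-\theta}\,dx\le0.\qquad∎$$

*Proof of Theorem 3.1.* We may assume that $k\le\min\{m,n\}$. Let $\Xi=(\xi_1,\dots,\xi_k)$ be standard Gaussian. Let $U$ have columns $Y_j^\top\xi_j$, where $Y_1,\dots,Y_k$ are independent copies of $Y$. Lemmas B.3 and C.1 give, for every $\Omega$,

$$\mathbb E|\det(\Omega^\top Y^\top\Xi)|^\theta=\mathbb EV(\mu_Y)\le V(\mathbb E\mu_Y)=\mathbb E|\det(\Omega^\top U)|^\theta.$$

Average over a standard Gaussian $\Omega$. For every $n\times k$ matrix $A$, rotation invariance shows that $\mathbb E_\Omega|\det(\Omega^\top A)|^\theta$ is a fixed positive multiple of $\det(A^\top A)^{\theta/2}$. The multiple cancels, and

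$$\mathbb E\det(\Xi^\top YY^\top\Xi)^{\theta/2}\le\mathbb E\det(U^\top U)^{\theta/2}\le\big(\mathbb E\|Y^\top\xi\|^\theta\big)^k\le\sigma^{k\theta}.$$

The last two steps use Hadamard's inequality and Jensen's inequality. Lemma B.2 now gives (3). The second claim follows because $\mathrm{res}_r$ is nonincreasing in $r$. ∎

### C.2 Proof of Theorem 3.2

Write $1-(1-x)^{\theta/2}=\sum_{j\ge1}c_jx^j$ on $[0,1]$. Then $c_j\ge0$, $\sum_jc_j=1$ and $c_j=O(j^{-1-\theta/2})$. Hence

$$C_0:=\sum_jc_j(j+1)^{\gamma(\rho-1)}\in[1,\infty),\qquad \pi_j:=c_j(j+1)^{\gamma(\rho-1)}/C_0$$

are well defined, and $\sum_j\pi_j=1$. Set $c=\theta^2\gamma/(1152\,C_0^2)$. If $k^\gamma<8C_0$, then $ck^\gamma<\theta$ and the claim is trivial. So assume that $k^\gamma\ge8C_0$.

Let $q=1/(1-\gamma)\in(1,2]$ and $\hat v=v/\|v\|$. For a signed measure $\nu$ on $\mathbb R^k$, define

$$M(\nu)=\int\|v\|^\theta d\nu,\qquad T_j(\nu)=\int\|v\|^\theta(\hat v\hat v^\top)^{\otimes j}d\nu,\qquad \mathcal N(\nu)^2=\sum_j\pi_j\|T_j(\nu)\|_{S_q}^2.$$

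For $\mu\in\mathcal M$, put $x(\mu)=\mathcal N(\mu)/M(\mu)$. Write $S\mu$ for the image of $\mu$ under a matrix $S$, and put $\mathcal L(\mu)=\inf_{S\in SL_k}M(S\mu)$.

**Step 1: a change in $M$ forces a change in the seminorm.** Let $\nu$ be the difference of two $\rho$-close measures, with subspace $W$. Let $\Pi_j$ project onto the symmetric tensors in $W^{\otimes j}$. Its rank is at most $(j+1)^{\rho-1}$.

The function $\|P_{W^\perp}v\|^\theta=\|v\|^\theta(1-\|P_W\hat v\|^2)^{\theta/2}$ has zero integral against $\nu$. Therefore $M(\nu)=\sum_jc_j\operatorname{tr}(T_j(\nu)\Pi_j)$. The Hölder and Cauchy–Schwarz inequalities give

$$|M(\nu)|\le C_0\,\mathcal N(\nu).\tag{6}$$

**Step 2: whitening.** Let $M=M(\mu)>0$, and let $R=T_1(\mu)/M$ have eigenvalues $\lambda_i$. These sum to one. Put

$$H=\tfrac12\sum_i\big(\sqrt{\lambda_i}-k^{-1/2}\big)^2=1-\sum_i\sqrt{\lambda_i/k}.$$

Lemma B.1(2) gives $\|T_j(\mu)\|_{S_q}\le\|T_1(\mu)\|_{S_q}$. Also $\lambda_i\le2/k+2(\sqrt{\lambda_i}-k^{-1/2})^2$. Thus

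$$x(\mu)\le\|R\|_{S_q}\le2k^{-\gamma}+4H.$$

By Jensen's inequality, $M(S\mu)\le M\,(\operatorname{tr}SRS^\top)^{\theta/2}$. Minimizing over $S$ and applying the AM–GM inequality,

$$\mathcal L(\mu)\le M\prod_i(k\lambda_i)^{\theta/(2k)}\le M(1-H)^\theta\le M\Big(1-\frac\theta8\big(x(\mu)-2k^{-\gamma}\big)\Big).\tag{7}$$

**Step 3: a concave potential.** Put $\varepsilon=\theta k^{-\gamma}/4$, $\lambda=\theta k^\gamma/128$ and $p=1+ck^\gamma/\theta$. Define

$$\Psi(\mu)=\inf_{S\in SL_k}M(S\mu)\big(1-\min\{\lambda x(S\mu)^2,\varepsilon\}\big).$$

Then $(1-\varepsilon)\mathcal L\le\Psi\le\mathcal L$. Let $\mu_*$ place unit mass at each standard basis vector. We claim that $\Phi(\mu)=\Psi(\mu+\delta\mu_*)^p$ is $\rho$-concave for every $\delta>0$.

Consider an admissible segment of measures, with $\delta\mu_*$ added. The term $\delta\mu_*$ confines the minimization to a compact set of matrices $S$. So the infimum is attained, and $\Psi$ is positive and continuous along the segment.

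Fix an interior point. Apply the minimizing $S$ to all measures, which preserves both $\Psi$ and closeness. Parametrize the segment as $\mu_s=\mu+s\nu$, with the chosen point at $s=0$. Write $M=M(\mu)$, $M'=M(\nu)$, $M_s=M+sM'$ and $x=x(\mu)$.

Since $(1-\varepsilon)M\le\Psi(\mu)\le\mathcal L(\mu)$, inequality (7) gives $x\le4k^{-\gamma}$. Consequently,

$$\lambda x^2\le\varepsilon/2,\qquad\lambda x\le1/16,\qquad C_0x\le1/2.$$

In particular, $\Psi(\mu_s)\le M_s-\lambda\,\mathcal N(\mu_s)^2/M_s$ near $s=0$, with equality at $s=0$.

Let $\nu_0=\nu-(M'/M)\mu$ and $z=\mathcal N(\nu_0)$. By Lemma B.1(1), the function $h\mapsto\mathcal N(\mu/M+h\nu_0)^2-(q-1)h^2z^2$ is convex. Its supporting line at zero gives

$$\mathcal N(\mu/M+h\nu_0)^2\ge x^2+2h\iota+(q-1)h^2z^2$$

for some $\iota$, and the triangle inequality forces $|\iota|\le xz$. Since $\mu_s/M_s=\mu/M+(s/M_s)\nu_0$, we obtain

$$\Psi(\mu_s)\le u(s):=M_s(1-\lambda x^2)-2\lambda s\iota-\lambda(q-1)s^2z^2/M_s$$

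near zero, again with equality at zero.

By (6), $|M'|\le C_0(z+x|M'|)$, so $|M'|\le2C_0z$. Using $q-1\ge\gamma$ and $u(0)\ge M/2$, we get

$$|u'(0)|\le3C_0z,\qquad u(0)u''(0)\le-\lambda\gamma z^2.$$

Our choice of $c$ makes $p-1=\lambda\gamma/(9C_0^2)$. Hence

$$(u^p)''=pu^{p-2}\big((p-1)u'^2+uu''\big)\le0\quad\text{at }s=0.$$

So the continuous function $\Psi(\mu_s)^p$ is touched from above, at every interior point, by a smooth function with nonpositive second derivative there. Such a function is concave, which proves the claim.

**Step 4: conclusion.** Apply Lemma B.3 and let $\delta\to0$. For every $\Omega$,

$$(1-\varepsilon)\|\mathcal L(\mu_Y)\|_{L^p}\le M(\mathbb E\mu_Y)\le\mathbb E\|Y\Omega\|^\theta.\tag{8}$$

Lemma B.2 with $k=1$, followed by AM–GM, gives

$$\mathcal L(\mu_Y)\ge2^{-\theta}\inf_{S\in SL_k}\|S\Omega^\top Y^\top\|^\theta\ge2^{-\theta}k^{\theta/2}\det(\Omega^\top Y^\top Y\Omega)^{\theta/(2k)}.$$

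Now let $\Omega$ be standard Gaussian. Lemma B.2 with exponent $\theta/k$ yields

$$\mathbb E_\Omega\,\mathcal L(\mu_Y)\ge4^{-\theta}k^{\theta/2}\,\mathrm{res}_{k-1}(Y)^\theta.$$

Also $\mathbb E_\Omega\|Y\Omega\|^\theta\le k^{\theta/2}\|Y\|^\theta$. Average (8) over $\Omega$ and use Minkowski's inequality. Since $\varepsilon\le\theta/32$,

$$\|\mathrm{res}_{k-1}(Y)\|_{L^{p\theta}}\le4(1-\varepsilon)^{-1/\theta}\sigma\le5\sigma.$$

Finally, $p\theta\ge ck^\gamma$. ∎

### C.3 Proof of Theorem 3.3

**Passing to the limit.** The chain has continuous transitions, so its limit law $\varpi$ is invariant. Let $Y_t^z$ be the chosen component at time $t$ when the chain starts at $z$. Suppose that $\sigma^\theta=\mathbb E\|Y\|^\theta<\infty$. Invariance gives

$$\int\mathbb E\|Y_t^z\|^\theta\,d\varpi(z)=\sigma^\theta\quad\text{for all }t.$$

By Fatou's lemma, some $z$ satisfies $\liminf_t\mathbb E\|Y_t^z\|^\theta\le\sigma^\theta$.

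By Lemma 2.2, Theorem 3.1 applies to $Y_t^z$ under Poisson sampling. Theorem 3.2 applies with $\rho=2$ under i.i.d. sampling. Expectations of nonnegative continuous functions are lower semicontinuous under convergence in law, so the same bounds hold for $Y$.

For part 1, let $\theta$ increase to $\min\{\alpha,2\}$ and use $s_k\le\mathrm{res}_{k-1}$. For part 2, fix $\theta$ strictly between $2\gamma$ and $\min\{\alpha,2\}$.

**Single-sample SGD.** Here $B_\infty$ has rank at most one, so only $X_\infty$ needs an argument. Let example $i$ have sampling probability $p_i$, and fix $T>0$. Make $h>T$ sweeps through the data. In each sweep, apply the update for example $i$ independently with probability $p_iT/h$. This is a linear method with Poisson sampling, so its output satisfies (3).

As $h\to\infty$, the sequence of applied updates converges in total variation to an i.i.d. sequence of Poisson($T$) length. The norm of the output is at most $C^{1+\text{length}}$ for a fixed $C$, and every exponential moment of the length is bounded uniformly in $h$. So all moments converge, and (3) holds for SGD stopped at an independent Poisson($T$) time.

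This stopped chain preserves $\varpi$ and converges to it as $T\to\infty$. The limit argument above now applies.

**Fresh samples.** Round the data toward zero on finer and finer finite grids. After a fixed or Poisson number of samples, the norm of the output is at most a constant times $\prod C(1+\|a\|^2+\|a\|\|y\|)$, where the product runs over the samples used. This bound is square integrable. The finite-time inequalities therefore pass to the limit, by dominated convergence on the right and Fatou's lemma on the left. Then let time tend to infinity as before. ∎

### C.4 Proof of Proposition 3.4

**Part 1.** Choose $h>1$ with $h^\alpha+(h-1)^\alpha=3$. For each $i\le d$, use the two examples $(e_i,0)$ and $(\sqrt h\,e_i,\sqrt h\,e_i)$. Include each with probability $1/2$, and take $\eta=b$ and $\beta=\zeta=0$. The rows of $X_t$ evolve independently, by

$$x\mapsto(1-z-hz')\,x+hz'e_i^\top,$$

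where $z,z'$ are fair bits. The outcome $(1,0)$ resets a row to zero. So the chain converges from every start, and $X_\infty$ is diagonal with i.i.d. entries. Such an entry $U$ is nonconstant.

The multiplier $A=1-z-hz'$ is uniform on $\{1,0,1-h,-h\}$. By convexity, $\mathbb E|A|^p<1$ for $0<p<\alpha$ and $\mathbb E|A|^p>1$ for $p>\alpha$. For $p<\alpha$, the series obtained by unrolling the recursion converges in $L^p$.

For $p>\alpha$, run two independent copies $U,U'$ through the same $t$ steps. Both outputs have the law of $U$, while their difference has $p$-th moment $(\mathbb E|A|^p)^t\,\mathbb E|U-U'|^p$. This is unbounded in $t$, so $\mathbb E|U|^p=\infty$. Hence $U$ has tail index $\alpha$. Finally,

$$\mathbb P(|U|>u)^k\le\mathbb P\big(s_k(X_\infty)>u\big)\le\tbinom dk\,\mathbb P(|U|>u)^k,$$

so $\alpha_k(X_\infty)=k\alpha$.

**Part 2.** Run single-sample SGD from $X_0=I_2$ with zero labels and $\eta=3$. Let $a$ be uniform on three unit vectors at angles $0,\pi/3,2\pi/3$. Each update multiplies by $A=I-3aa^\top$, and $|\det A|=2$.

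For a unit vector $v$, we have $\|Av\|^\theta=(1+3\langle a,v\rangle^2)^{\theta/2}$. The variable $\langle a,v\rangle^2$ has mean $1/2$ and is not supported on $\{0,1\}$. For $\theta>2$, strict convexity and compactness give

$$\chi:=\max_{\|v\|=1}\mathbb E\|Av\|^\theta<\frac{1+2^\theta}2.$$

At a Poisson($T$) time,

$$\mathbb E|\det X|^\theta=e^{T(2^\theta-1)},\qquad\big(\mathbb E\|X\|^\theta\big)^2=O\big(e^{2T(\chi-1)}\big).$$

The ratio tends to infinity with $T$, and $\mathrm{res}_0(X)\,\mathrm{res}_1(X)\ge|\det X|$. The sweeps of Appendix C.3 approximate these moments by matrices of influence rank one. ∎

## D Convergence Analysis

We condition on the past and drop the time index. Write $g=\|\nabla f(X)\|$, $G=\sum_iG_i$, $Z_i=G_i-\mathbb EG_i$ and $Z=\sum_iZ_i$. Put $\kappa=2\alpha/(\alpha-1)\ge4$, so that $\Lambda=\rho+12\kappa$.

**Lemma D.1.** *Under Assumptions 4.2 and 4.3, $\mathrm{res}_\rho(G)\le g+D$ for a random variable $D\ge0$ with*

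$$\mathbb E\,\|Z\|D\le(\kappa+2)\sigma^2,\qquad\mathbb ED^2\le4\kappa\sigma^2.$$

*Proof.* Let $R=\min\{\|Z\|,\min_i\|Z-Z_i\|\}$ and $D=2\sigma+R$. We have

$$\mathrm{res}_\rho(G)\le\|G-G_i\|\le\|\nabla f(X)-\mathbb EG_i\|+\|Z-Z_i\|.$$

For identically distributed summands, the first term on the right is at most $g$. In the other case, $\|\mathbb EG_i\|\le2\,\mathbb E\|Z_i\|\le2\sigma$. Together with $\mathrm{res}_\rho(G)\le g+\|Z\|$, this gives $\mathrm{res}_\rho(G)\le g+D$.

Let $S_j=\sum_{i\le j}Z_i$. For $u>0$, let $j_*$ be the first index with $\|S_j\|>u$. On $\{R>2u\}$ this index exists, and $\|Z-S_{j_*}\|>u$.

By Jensen's inequality and optional stopping, the stopped sum and each fixed remainder $Z-S_j$ have $\alpha$-th moment at most $\sigma^\alpha$. The remainder $Z-S_j$ is independent of $Z_1,\dots,Z_j$. Splitting $\|Z\|\le\|S_{j_*}\|+\|Z-S_{j_*}\|$, we obtain

$$\mathbb E\big[\|Z\|\mathbf 1\{R>2u\}\big]\le2\cdot\sigma^\alpha u^{1-\alpha}\cdot(\sigma/u)^\alpha.$$

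The left side is also at most $\sigma$. Integrating over $u$, with a split at $u=\sigma$, gives $\mathbb E\|Z\|R\le\kappa\sigma^2$. Since $R\le\|Z\|$, both claims follow. ∎

**Lemma D.2.** *For either choice of $P$ in Theorem 4.4, $\mathcal T=\mathcal T(G)$ satisfies*

$$\|G-\mathcal T\|\le(\|G\|-\tau)_+,\qquad\langle G,\mathcal T\rangle\ge\max\big\{\|\mathcal T\|^2,\ \tau\|G\|-\tau^2/4\big\},$$

$$\mathbb E_\Omega\|\mathcal T\|^2\le\min\{\rho\tau^2,\|G\|^2\}+3\,\mathrm{res}_\rho(G)^2.$$

*Proof.* The norm $\|G-\mathcal T\|$ is the distance from $PG$ to the operator-norm ball of radius $\tau$. That ball contains the Frobenius ball of radius $\tau$, which gives the first bound.

Let $\bar s_i\le\|G\|$ be the singular values of $PG$. Then

$$\langle G,\mathcal T\rangle=\|(I-P)G\|^2+\sum_i\bar s_i\min\{\bar s_i,\tau\}.$$

This is at least $\|\mathcal T\|^2$. It is also at least $\min\{\|G\|^2,\tau\|G\|\}\ge\tau\|G\|-\tau^2/4$.

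For the last bound, note that $\|\mathcal C_\tau(PG)\|^2\le\min\{\rho\tau^2,\|G\|^2\}+\mathrm{res}_\rho(G)^2$. It remains to show that $\mathbb E_\Omega\|(I-P)G\|^2\le2\,\mathrm{res}_\rho(G)^2$. This is immediate for the exact projector, and also when $\operatorname{rank}G<\rho$.

Otherwise, split the SVD after $\rho$ terms as $G=U_1\Sigma_1V_1^\top+U_2\Sigma_2V_2^\top$, and put $\Omega_i=V_i^\top\Omega$. The columns of

$$F=(GG^\top)^\ell G\Omega\,\Omega_1^\dagger\Sigma_1^{-2\ell}=U_1\Sigma_1+U_2\Sigma_2^{2\ell+1}\Omega_2\Omega_1^\dagger\Sigma_1^{-2\ell}$$

lie in the range of $P$. Hence

$$\|(I-P)G\|^2\le\|G-FV_1^\top\|^2\le\|\Sigma_2\|^2+\|\Sigma_2\Omega_2\Omega_1^\dagger\|^2.$$

By independence and Lemma B.1(3), the last term has mean $\|\Sigma_2\|^2\rho/(r-\rho-1)\le\|\Sigma_2\|^2$. ∎

### D.1 Proof of Theorem 4.4

Let $X^+=X-\eta\mathcal T$. We consider two cases.

**Case 1: $g\le\tau/2$.** Lemma D.2 gives

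$$\mathbb E\|G-\mathcal T\|\le\mathbb E(\|Z\|-\tau/2)_+\le2\sigma^\alpha\tau^{1-\alpha}.$$

Therefore $\langle\nabla f(X),\mathbb E\mathcal T\rangle\ge g^2/2-2\sigma^{2\alpha}\tau^{2-2\alpha}$. Since $\tau\ge\sigma$, Lemmas D.1 and D.2 also give

$$\mathbb E\|\mathcal T\|^2\le2g^2+2\rho\,\mathbb E\min\{\tau^2,\|Z\|^2\}+6g^2+24\kappa\sigma^2\le8g^2+2\Lambda\tau^{2-\alpha}\sigma^\alpha.$$

Smoothness and $\eta\le1/(16L)$ yield

$$\mathbb Ef(X^+)\le f(X)-\frac\eta4g^2+2\eta\sigma^{2\alpha}\tau^{2-2\alpha}+\Lambda L\eta^2\tau^{2-\alpha}\sigma^\alpha.$$

**Case 2: $g>\tau/2$.** Since $\nabla f(X)=G-Z$ and $\|\mathcal T\|^2\le\langle G,\mathcal T\rangle$, smoothness gives

$$f(X^+)\le f(X)-\frac\eta2\langle G,\mathcal T\rangle+\eta\|Z\|\|\mathcal T\|.$$

By Lemma D.2, $\mathbb E\langle G,\mathcal T\rangle\ge\tau g-\tau^2/4\ge\tau g/2$. Using $\tau<2g$ and $\sigma\le g$,

$$\mathbb E\|Z\|\|\mathcal T\|\le\mathbb E\Big[\|Z\|\big(\sqrt\rho\,\tau+\sqrt3(g+D)\big)\Big]\le\big(2\sqrt\rho+\sqrt3(\kappa+3)\big)\sigma g\le\Lambda\sigma g\le\frac{\tau g}8.$$

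Thus $\mathbb Ef(X^+)\le f(X)-\eta\tau g/8$.

In both cases,

$$\frac\eta8\min\{g^2,\tau g\}\le f(X)-\mathbb Ef(X^+)+2\eta\sigma^{2\alpha}\tau^{2-2\alpha}+\Lambda L\eta^2\tau^{2-\alpha}\sigma^\alpha.$$

Take total expectations, sum over $t<K$, and divide by $\eta K/8$. This proves the first bound. With the stated $\tau$ and $\eta$, each of its three terms is of order $K^{-(2\alpha-2)/(3\alpha-2)}$. ∎
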